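\documentclass[leqno,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amssymb,amsmath}
\theoremstyle{definition}
\newtheorem{mydef}{Definition}
\newtheorem{myexa}{Example}
\newtheorem{mytheo}{Theorem}
\newtheorem{mylemma}{Lemma}
\newtheorem*{myprem}{Remarks}

\begin{document}

\begin{center}
{\sc Strong Consistency of the Bayes Estimator of a Regression Curve:\\ Necessary and Sufficient Conditions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{.4cm}
\begin{quote}
{\small {\sc Abstract.} The posterior predictive regression curve is shown to be consistent wherever it is defined, without topological or identifiability assumptions. Its $L^p$ loss tends to 0 almost surely if the response is in $L^p$, for $p>1$, or in $L\log L$, for $p=1$. These conditions are exact: every integrable response law that violates them occurs in a model with a Dirichlet prior in which the loss is almost surely unbounded. For a dominated family of covariate distributions, a first moment suffices in the case $p=1$ if and only if the prior is carried by countably many classes of distributions with mutually bounded likelihood ratios.}
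\end{quote}

\vspace{2ex}
\noindent{\em AMS Subject Class.} (2020): 62F15, 62G08, 62G20, 60G42.\\
{\em Key words and phrases:} Bayes estimator of a regression curve, strong consistency, posterior predictive distribution, Dirichlet prior.

\section{Introduction.}

Under quadratic loss, the Bayes estimator $m_n^*$ of a regression curve $r_\theta(x_1)=E_\theta(X_2|X_1=x_1)$ is obtained by regressing in the posterior predictive distribution; see Nogales (2022a). Theorem 1 of Nogales (2022b) states that $m_n^*$ converges almost surely to $r_\theta$ at a newly drawn covariate, and that its Bayes risks of orders 1 and 2 tend to 0. That theorem assumes standard Borel covariate and parameter spaces, identifiability, and a finite second moment. Nogales (2022c) treats conditional densities under the same structural assumptions.

In nonparametric regression, strong consistency usually refers to the whole curve (see Gy\"orfi et al. (2002)): the loss
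$$L_{n,p}=\int|m_n^*-r_\theta|^p\,dP_\theta^{X_1}$$
should tend to 0 along almost every sample. We ask what is really needed for the conclusions of Nogales (2022b), and for this further one. The answer has three parts.

Theorem 1 removes the structural assumptions. Pointwise consistency holds wherever the estimator exists, and for $p\ge1$ the Bayes risk of order $p$ tends to 0 if and only if some estimator has a finite risk. Moreover $L_{n,p}\to0$ almost surely when $\psi_p(|X_2|)$ has a finite prior predictive mean, where
$$\psi_p(t):=t\quad(0<p<1),\qquad \psi_1(t):=t\log(e+t),\qquad \psi_p(t):=t^p\quad(p>1).$$
Theorem 2 shows that, for $p\ge1$, no further integrable law of $X_2$ can be admitted. In particular the $L^1$ loss can be almost surely unbounded, although the parameter is drawn from the prior and the Bayes risk tends to 0. Theorem 3 determines the dominated families of covariate distributions for which this can happen. The normal location family, with any continuous prior, is one of them.

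The proof of Theorem 1 uses classical tools: the martingale method of Doob (1949), of which Miller (2018) gives a detailed account, and maximal inequalities. Berti et al. (2013) use similar tools for the convergence of predictive distributions in total variation. Most of our work goes into the two converses. Their closest precedents known to us are Blackwell and Dubins (1963), who show that the domination hypothesis of the conditional dominated convergence theorem and Doob's $L\log L$ condition are sharp, and Morvai and Weiss (2011), who find that $L\log L$ suffices and $L^1$ does not for Ces\`aro prediction of stationary processes. There the $\sigma$-fields or the dependence of the process are built for the purpose. Here they must come from independent sampling and, in Theorem 3, the prior and the covariate distributions are given in advance.

Section 6 contains examples, and the Appendix collects the standard facts (A1)--(A4) used in the proofs.

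\section{The framework.}

Our notation is a shortened form of that of Nogales (2022b). We are given a prior $Q$ on a measurable space $(\Theta,\mathcal T)$, a covariate $X_1$ with values in a measurable space $(\Omega_1,\mathcal A_1)$, and a real response $X_2$. The joint law $R_\theta$ of $(X_1,X_2)$ under $P_\theta$ is a Markov kernel. We put $\mu_\theta:=P_\theta^{X_1}$ and call $(\mu_\theta)_{\theta\in\Theta}$ the {\em design}.

To speak of a Bayes risk one needs a jointly measurable regression curve. Our standing convention is that $r^\pm_\theta(x_1):=E_\theta(X_2^\pm|X_1=x_1)$ have finite $\mathcal T\times\mathcal A_1$-measurable versions, and $r_\theta:=r_\theta^+-r_\theta^-$. The measurability is automatic when $\mathcal A_1$ is countably generated, as we note after Lemma 1.

Let $\Pi$ be the law of $(x',x,\theta)$ when $\theta$ has law $Q$ and, given $\theta$, the observations $x'_i=(x'_{i1},x'_{i2})$, $i\ge1$, and $x=(x_1,x_2)$ are independent with law $R_\theta$. Expectation under $\Pi$ is written $E$, and ``a.e.'' refers to $\Pi$ unless another measure is named. Put
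$$Y:=r_\theta(x_1),\quad \mathcal F_n:=\sigma(x'_1,\dots,x'_n),\quad \mathcal G_n:=\sigma(x'_1,\dots,x'_n,x_1),\quad \mathcal H:=\sigma(x',\theta),$$
and let $\mathcal F_\infty$, $\mathcal G_\infty$ be the limiting $\sigma$-fields. An {\em estimator} based on $n$ observations is a real $\mathcal G_n$-measurable function $h(x',x_1)$. Define
$$S_n:=\{E(|Y|\,|\mathcal G_n)<\infty\},\qquad m_n^*:=E(Y^+|\mathcal G_n)-E(Y^-|\mathcal G_n)\ \hbox{ on }S_n,$$
and $m_n^*:=0$ elsewhere.

This is the estimator of Nogales (2022a,b). Indeed, the posterior predictive distribution, when it exists, is the conditional law of $x$ given $\mathcal F_n$, so its regression curve is $E(x_2|\mathcal G_n)$. Since $E(x_2^\pm|\mathcal G_n)=E(r_\theta^\pm(x_1)|\mathcal G_n)$, that curve equals $m_n^*$ a.e. where it is defined and finite.

By Fubini's theorem, for measurable $W\ge0$,
\begin{equation}\label{fub}
E\big(W(x',x_1,\theta)\,|\mathcal H\big)=\int W(x',t,\theta)\,d\mu_\theta(t).
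\end{equation}
Thus $L_{n,p}=E(|m_n^*-Y|^p|\mathcal H)$, whichever version of $m_n^*$ is used, and $E(L_{n,p})$ is the Bayes risk of order $p$.

\section{Consistency without regularity conditions.}

The sample need not determine $\theta$, but it always determines the curve.

\begin{mylemma}
$Y$ coincides a.e. with a $\mathcal G_\infty$-measurable function.
\end{mylemma}

\begin{proof}
A product measurable function involves only countably many rectangles. Hence $r^+$ is $\mathcal T\times\mathcal B$-measurable for some countably generated $\mathcal B\subset\mathcal A_1$. Take nested finite partitions generating $\mathcal B$, and let $D_l(t)$ be the cell of the $l$-th one that contains $t$. With $0/0:=0$, put
$$u_{n,l,K}:=\frac{\sum_{i\le n}\min\{(x'_{i2})^+,K\}\,I_{D_l(x_1)}(x'_{i1})}{\sum_{i\le n}I_{D_l(x_1)}(x'_{i1})}.$$
Fix $\theta$. The following limits hold $R_\theta^{\mathbb N}\times R_\theta$-a.e. As $n\to\infty$, the strong law gives the limit
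\begin{equation}\label{cell}
E_\theta\big(\min\{X_2^+,K\}\,|X_1\in D_l(x_1)\big).
\end{equation}
Now let $l\to\infty$ and then $K\to\infty$ through the integers. By (A1) and monotone convergence we obtain the value at $x_1$ of $E_\theta(X_2^+|X_1^{-1}(\mathcal B))$. This is $r_\theta^+(x_1)$, because $r^+_\theta$ is $\mathcal B$-measurable.

So the measurable event $\{\limsup_K\limsup_l\limsup_nu_{n,l,K}=r^+_\theta(x_1)\}$ has probability 1 for each $\theta$, and hence under $\Pi$. The same argument applies to $r^-$.
\end{proof}

If $\mathcal A_1$ is countably generated, the iterated upper limit of (\ref{cell}) with $\mathcal B=\mathcal A_1$ provides the jointly measurable version required in Section 2.

We first consider pointwise convergence. For integers $n_0$ and $K$, let $G:=\{E(|Y|\,|\mathcal G_{n_0})\le K\}$. Then $YI_G$ is integrable and $m_n^*I_G=E(YI_G|\mathcal G_n)$ for $n\ge n_0$. By Lemma 1 and (A1), $m_n^*\to Y$ a.e. on $G$. These sets cover $\bigcup_nS_n$.

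Next, let $h$ be an estimator based on $n_0$ observations such that $D:=Y-h$ is integrable. For $n\ge n_0$ we have $\Pi(S_n)=1$ and
\begin{equation}\label{D}
m_n^*-Y=E(D|\mathcal G_n)-D.
\end{equation}
If $p\ge1$ and $E|D|^p<\infty$, Lemma 1 and (A1) give $E(L_{n,p})\to0$. Conversely, if $E(L_{n,p})\to0$, then $m_n^*$ itself has a finite risk for large $n$.

Finally, let $p>0$ and $E\psi_p(|D|)<\infty$. By (\ref{D}) and (A2), the functions $W_n:=\sup_{k\ge n}|m_k^*-Y|^p$, $n\ge n_0$, are integrable. They decrease to 0 a.e., so $E(W_n|\mathcal H)$ decreases to 0 a.e. and in mean. For the choice $h=0$, Jensen's inequality gives $E|D|^p\le E|x_2|^p$ if $p\ge1$, and $E\psi_p(|D|)\le E\psi_p(|x_2|)$ for all $p$.

In view of (\ref{fub}), these arguments establish our first theorem.

\begin{mytheo}
In the framework of Section 2, with arbitrary measurable spaces and no identifiability assumption, the following hold.

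(i) $\lim_nm_n^*(x',x_1)=r_\theta(x_1)$ a.e. on $\bigcup_nS_n$. This set has probability 1 if $E|x_2|<\infty$.

(ii) Let $p\ge1$. Then $E(L_{n,p})\to0$ if and only if $E|h-Y|^p<\infty$ for some estimator $h$, based on any number of observations. This is the case if $E|x_2|^p<\infty$.

(iii) Let $p>0$. If $E\psi_p(|x_2|)<\infty$, or more generally if $E\psi_p(|h-Y|)<\infty$ for some estimator $h$, then
$$\int\sup_{k\ge n}|m_k^*(x',t)-r_\theta(t)|^p\,d\mu_\theta(t)\longrightarrow0\quad\hbox{a.e. and in mean.}$$
In particular $L_{n,p}\to0$ a.e.
\end{mytheo}

\section{The exact condition on the response.}

Can the moment condition in Theorem 1 (iii) be weakened? Let $p\ge1$, and let $\lambda$ be any probability on $\mathbb R$ with
$$\int|y|\,d\lambda(y)<\infty=\int\psi_p(|y|)\,d\lambda(y).$$
We construct an experiment in which $X_2$ has law $\lambda$ for every $\theta$ and the loss is unbounded. The covariate values will be shared between large responses of known frequency and small responses of unknown frequency. Until a small response has been seen at a given value, the estimator there is too large.

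\medskip\noindent{\em Two auxiliary sequences.} After a change of sign we may assume that the second integral diverges over $y>0$. Choose $k_0\ge1$ with $\beta:=\lambda(]-\infty,2^{k_0}[)\ge1/2$. For $k\ge k_0$ put
$$J_k:=[2^k,2^{k+1}[,\qquad v_k:=\min\{1,2^{kp}\lambda(J_k)\}.$$
If $p=1$, then $\sum v_k<\infty=\sum kv_k$, and we set
$$M_k:=1+\sum_{j=k_0}^kjv_j,\qquad U_k:=2^{k/4}.$$
If $p>1$, then $\sum v_k=\infty$, and we set
$$V_k:=3+\sum_{j=k_0}^kv_j,\qquad M_k:=V_k\log^2V_k,\qquad U_k:=V_k^{1/(3p)}.$$
In both cases $M_k,U_k\ge1$, $U_k\to\infty$, and
\begin{gather}
\sum_k\frac{v_k}{M_k}<\infty=\sum_k\frac{v_k\log U_k}{M_k},\label{series}\\
M_kU_k^{-3(p-1)}\to\infty,\qquad 2^{-kp}M_kU_k^2\to0.\label{limits}
\end{gather}
For $p=1$, the divergence in (\ref{series}) is the Abel--Dini theorem: $\sum(M_k-M_{k-1})/M_k=\infty$ whenever $M_k\uparrow\infty$. For $p>1$, compare the two series with $\int_3^\infty dt/(t\log^2t)$ and $\int_4^\infty dt/(t\log t)$, using $v_k\le1$. The first limit in (\ref{limits}) is immediate. The second follows from $M_k\le1+k^2$ if $p=1$, and from $V_k\le3+k$ if $p>1$.

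\medskip\noindent{\em The experiment.} Let $C:=\{(k,i):k\ge k_0,\ v_k>0,\ 1\le i\le k\}$ and $\Omega_1:=C\cup\{0\}$. For $c=(k,i)\in C$ put
$$\rho_c:=\frac{2^{-kp}v_k}{k},\qquad \alpha_c:=\frac{v_k}{kM_k},\qquad s_k:=\frac{\rho_c}{\alpha_c}=2^{-kp}M_k.$$
Below, $k$ always denotes the first coordinate of $c$. By (\ref{series}), $a:=\sum_c\alpha_c<\infty$. Let $\Theta$ be the set of probability vectors on $C$, a closed subset of $\ell^1(C)$, and let $Q$ be the Dirichlet law with parameters $(\alpha_c)$.

Under $P_\theta$, draw $X_2$ from $\lambda$. If $X_2<2^{k_0}$, call the observation {\em small} and draw $X_1$ from $\theta$. If $X_2\in J_k$, let $X_1$ take each value $c=(k,i)$ with probability $\rho_c/\lambda(J_k)$, and the value 0 with the remaining probability. This is possible because $k\rho_c\le\lambda(J_k)$. The model is identifiable, and is dominated by the product of counting measure and $\lambda$.

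Let $b$ and $y_k$ be the conditional means of $\lambda$ on $]-\infty,2^{k_0}[$ and on $J_k$, and put
$$\varphi_c(u):=b+(y_k-b)\frac{\rho_c}{\rho_c+\beta u}.$$
Then $r_\theta(c)=\varphi_c(\theta_c)$. Since $R_\theta$ is affine in $\theta$, (A3) gives
$$m_n^*(x',c)=\varphi_c(\hat\theta_{n,c}),\qquad\hat\theta_{n,c}:=\frac{\alpha_c+N_{n,c}}{a+N_n}.$$
Here $N_n$ counts the small observations among the first $n$, and $N_{n,c}$ counts those of them with covariate $c$.

\begin{mylemma}
For $Q$-almost every $\theta$, the set $C_\theta:=\{c\in C:s_k\le\theta_c\le s_kU_k^3\}$ is infinite.
\end{mylemma}

\begin{proof}
Write $\theta_c=\gamma_c/\gamma$ as in (A3). We have $\alpha_c\le1/k$ and $s_k\ge2^{-kp}$, so $s_k^{\alpha_c}\ge2^{-p}$. Also $1/\Gamma(\alpha_c)=\alpha_c/\Gamma(1+\alpha_c)\ge\alpha_c$. For large $k$, $s_kU_k^2\le1$ by (\ref{limits}), and the event $\{s_kU_k\le\gamma_c\le s_kU_k^2\}$ has probability
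$$\frac1{\Gamma(\alpha_c)}\int_{s_kU_k}^{s_kU_k^2}u^{\alpha_c-1}e^{-u}\,du\ge e^{-1}2^{-p}\alpha_c\log U_k.$$
These events are independent, and their probabilities have an infinite sum by (\ref{series}). So infinitely many of them occur almost surely. It remains to note that $U_k^{-1}\le\gamma\le U_k$ for large $k$.
\end{proof}

\noindent{\em The loss.} Fix such a $\theta$ and $0<\varepsilon<1$, and work under $R_\theta^{\mathbb N}$. For $c\in C_\theta$, consider the first small observation with covariate $c$. Let $T_c$ be its rank among the small observations, and $n(c)+1$ its rank in the whole sample. A union bound shows that $\{T_c<\varepsilon/\theta_c\}$ has probability at most $\varepsilon$. By Fatou's lemma, with probability at least $1-\varepsilon$ there are infinitely many $c\in C_\theta$ with $T_c\ge\varepsilon/\theta_c$.

All but at most one of these have $T_c\ge2$. For them, with $n=n(c)$,
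$$\hat\theta_{n,c}=\frac{\alpha_c}{a+T_c-1}\le\frac{2\alpha_c\theta_c}\varepsilon,\qquad\rho_c=\alpha_cs_k\le\alpha_c\theta_c.$$
Since $\alpha_c\le1/k$ and $y_k\ge2^k$, it follows for large $k$ that
$$m_n^*(x',c)-r_\theta(c)\ge(y_k-b)\Big(\frac\varepsilon3-2\alpha_c\Big)\frac{s_k}{\theta_c}\ge\frac\varepsilon8\,\frac{2^ks_k}{\theta_c}.$$
As $\mu_\theta(\{c\})\ge\theta_c/2$, we obtain
$$L_{n(c),p}\ge\frac12\Big(\frac\varepsilon8\Big)^p2^{kp}s_k\Big(\frac{s_k}{\theta_c}\Big)^{p-1}\ge\frac12\Big(\frac\varepsilon8\Big)^pM_kU_k^{-3(p-1)}.$$
The right-hand side tends to infinity by (\ref{limits}), and the times $n(c)$ are distinct. Hence $\limsup_nL_{n,p}=\infty$ with probability at least $1-\varepsilon$. Letting $\varepsilon\to0$ and recalling Theorem 1 (iii), we arrive at the following characterization.

\begin{mytheo}
Let $p\ge1$ and let $\lambda$ be a probability on $\mathbb R$ with finite mean. The following are equivalent.

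(i) $\int\psi_p(|y|)\,d\lambda(y)<\infty$.

(ii) $L_{n,p}\to0$ a.e. in every Bayesian experiment in which the prior predictive law of $X_2$ is $\lambda$.

When (i) fails, there is a dominated and identifiable experiment, with a countable covariate space, a Polish parameter space and a Dirichlet prior, in which $X_2$ has law $\lambda$ under every $P_\theta$ and $\limsup_nL_{n,p}=\infty$ a.e.
\end{mytheo}

\section{The exact condition on the design.}

For $p=1$, a first moment makes the risk tend to 0, but not always the loss. We now ask which designs are responsible for this gap. In this section $\mathcal A_1$ is countably generated, and $Q$ and $(\mu_\theta)$ are fixed. A {\em response} is a choice of the conditional law of $X_2$, that is, a Markov kernel from $\Theta\times\Omega_1$ to $\mathbb R$.

\begin{mydef}
Two parameters $\theta,\tau$ lie in the same {\em part} if $c\mu_\tau\le\mu_\theta$ and $c\mu_\theta\le\mu_\tau$ for some $c>0$. We write $\Theta_0$ for the union of the parts of prior probability 0.
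\end{mydef}

This is the usual notion of a part in a cone of measures. The inequalities need only be checked on a countable algebra generating $\mathcal A_1$, so this equivalence relation is $\mathcal T\times\mathcal T$-measurable. Only countably many parts have positive probability, and therefore $\Theta_0\in\mathcal T$.

\medskip\noindent{\em Consistency outside $\Theta_0$.} Suppose that $E|x_2|<\infty$ and fix $\tau\in\Theta$. Let $c=c(\theta)$ be the largest number in $[0,1]$ that satisfies the inequalities of Definition 1. It is measurable, and positive exactly on the part of $\tau$. If $W\ge0$ is $\mathcal G_n$-measurable, then $\int W\,d\mu_\tau$ is $\mathcal F_n$-measurable, so (\ref{fub}) gives
\begin{equation}\label{harnack}
E(W|\mathcal F_n)\ge E(c|\mathcal F_n)\int W\,d\mu_\tau\ge c\,E(c|\mathcal F_n)\,E(W|\mathcal H).
\end{equation}
Write $Y=Y'+Y''$ with $Y':=YI_{\{|Y|\le K\}}$. By Lemma 1, (A1) and bounded convergence, $E(|E(Y'|\mathcal G_n)-Y'|\,|\mathcal H)\to0$ a.e. Apply (\ref{harnack}) to $W=E(|Y''|\,|\mathcal G_n)$. Since $E(c|\mathcal F_\infty)>0$ a.e. on $\{c>0\}$, (A1) yields
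$$\limsup_nL_{n,1}\le E(|Y''|\,|\mathcal H)+\frac{E(|Y''|\,|\mathcal F_\infty)}{c\,E(c|\mathcal F_\infty)}\quad\hbox{a.e. on }\{c>0\}.$$
The bound tends to 0 a.e. as $K\to\infty$. Taking one $\tau$ in each part of positive probability, we get $L_{n,1}\to0$ a.e. on $\{\theta\notin\Theta_0\}$.

\medskip
For the converse, assume that the design is dominated. Write $d\mu_\theta=f_\theta\,d\nu$ as in (A4), and $\|\cdot\|$ for the norm of $L^1(\nu)$. We first show that a certain finite pattern of densities occurs throughout $\Theta_0$.

\begin{mydef}
A tuple $(\theta_1,\dots,\theta_N)$ is a {\em ladder} if, for $k=1,\dots,N$, the set
$$A_k:=\Big\{t:\ f_{\theta_k}(t)>0\ \hbox{ and }\ \sum_{j=i}^Nf_{\theta_j}(t)\le4(k-i+1)f_{\theta_i}(t)\ \hbox{ for all }i\le k\Big\}$$
has positive $\nu$-measure.
\end{mydef}

Step 3 of the next proof adapts the model-theoretic argument, due to Shelah, that extracts a linear order from a binary tree of splittings; see Hodges (1993, Section 6.7).

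\begin{mylemma}
If $B\subset\Theta_0$, $Q(B)>0$ and $N\ge2$, then $B^N$ contains a ladder.
\end{mylemma}

\begin{proof}
{\em Step 1: reduction to a countable problem.} Draw an infinite independent sample from $\nu$. Almost surely it misses a given $\nu$-null set and meets a given set of positive measure. Also, $Q^2$-almost every pair in $B^2$ lies in two different parts. By Fubini's theorem, some realization of the sample is a countable set $\Xi\subset\Omega_1$ with these properties:
\begin{itemize}
\item[(a)] for $Q^N$-almost every tuple, each $A_k$ that meets $\Xi$ has positive $\nu$-measure;
\item[(b)] for $Q^2$-almost every $(\theta,\tau)\in B^2$, there is $t\in\Xi$ at which one of $f_\theta(t),f_\tau(t)$ exceeds $2N^N$ times the other.
\end{itemize}
Let $\bar f_\theta(t)$ be $f_\theta(t)$ rounded down to an integer power of 2, with 0 left unchanged, so that $\bar f\le f\le2\bar f$. A {\em cylinder} is a subset of $B$ obtained by prescribing $\bar f_\theta$ at finitely many points of $\Xi$. There are countably many cylinders, and we delete from $B$ those that are $Q$-null.

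It now suffices to find $\theta_1,\dots,\theta_N\in B$ and $t_1,\dots,t_N\in\Xi$ such that
\begin{equation}\label{disc}
\bar f_{\theta_k}(t_k)>0,\qquad\sum_{j=i}^N\bar f_{\theta_j}(t_k)\le2(k-i+1)\bar f_{\theta_i}(t_k)\qquad(i\le k\le N).
\end{equation}
Indeed, (\ref{disc}) then holds on a product of cylinders of positive probability. It implies $t_k\in A_k$ for all $k$, so (a) provides a ladder.

Suppose that, for some $t\in\Xi$, the map $\theta\mapsto\bar f_\theta(t)$ takes $N$ distinct positive values on $B$. Choose $\theta_1,\dots,\theta_N$ giving these values in decreasing order, and put $t_k:=t$ for all $k$. Summing a geometric series gives (\ref{disc}). We may therefore assume that, at each $t\in\Xi$, this map takes at most $N$ values on $B$, including 0 if it occurs.

{\em Step 2: gaps.} A {\em gap} is a pair $e=(t,u)$, where $t\in\Xi$ and $u$ is a positive value taken at $t$ such that all smaller values taken at $t$ are at most $u/N$. There are countably many gaps. For $\theta\in B$, define the colour $\kappa(\theta,e)$ to be 0 if $\bar f_\theta(t)<u$, and otherwise to be the rank, in $\{1,\dots,N\}$, of $\bar f_\theta(t)$ among the values taken at $t$.

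A gap {\em splits} a set $B'\subset B$ if the points of colour 0 and the points of nonzero colour both form subsets of $B'$ of positive probability. A family of gaps is {\em rich on} $B'$ if $Q(B')>0$ and every subset of $B'$ of positive probability is split by a member of the family.

The family of all gaps is rich on $B$. To see this, take a pair $(\theta,\tau)$ and a point $t$ as in (b). One of $\bar f_\theta(t),\bar f_\tau(t)$ exceeds $N^N$ times the other, and they are joined by fewer than $N$ steps between consecutive values. In one of these steps the larger value is at least $N$ times the smaller. So there is a gap at which exactly one of $\theta,\tau$ has colour 0. If $Q(B')>0$, by countability a single gap does this for a non-null set of pairs in $B'\times B'$, and that gap splits $B'$.

Moreover, if a finite union of families is rich on $B'$, then one of them is rich on some subset of $B'$. For if the first family is not rich on $B'$, there is a non-null $B''\subset B'$ that none of its members splits. They split no subset of $B''$ either, so the union of the remaining families is rich on $B''$. The claim follows by induction.

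{\em Step 3: extraction of the ladder.} Let $B_0:=B$ and let $\mathcal E_0$ be the family of all gaps. Suppose that $\mathcal E_{l-1}$ is rich on $B_{l-1}$, and pick any $\tau_l\in B_{l-1}$. By Step 2 there is a colour $\kappa_l$ such that
$$\mathcal E_l:=\{e\in\mathcal E_{l-1}:\kappa(\tau_l,e)=\kappa_l\}$$
is rich on some $B'\subset B_{l-1}$. Pick $e_l\in\mathcal E_l$ that splits $B'$. We can then choose a non-null $B_l\subset B'$ on which $\kappa(\cdot,e_l)$ has a constant value $\kappa'_l$, in such a way that exactly one of $\kappa_l,\kappa'_l$ is 0. The family $\mathcal E_l$ is rich on $B_l$, so the recursion continues. By construction,
$$\kappa(\tau_i,e_l)=\kappa_i\quad(i\le l),\qquad\kappa(\tau_i,e_l)=\kappa'_l\quad(i>l).$$

Take $N+1$ indices $l$ with the same $\kappa_l$. If this colour is not 0, list them as $l_1<\dots<l_{N+1}$ and put $\theta_k:=\tau_{l_k}$, $(t_k,u_k):=e_{l_k}$ for $k\le N$. If it is 0, list them as $l_1>\dots>l_{N+1}$ and put $\theta_k:=\tau_{l_k}$, $(t_k,u_k):=e_{l_{k+1}}$. In either case
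$$\bar f_{\theta_1}(t_k)=\dots=\bar f_{\theta_k}(t_k)\ge u_k>0,\qquad\bar f_{\theta_j}(t_k)\le u_k/N\quad(j>k).$$
The sum in (\ref{disc}) is therefore at most $(k-i+2)\bar f_{\theta_i}(t_k)$, and (\ref{disc}) holds.
\end{proof}

Next we replace the points of a ladder by sets. A {\em mixture over} $B\subset\Theta$ is a density $\int f_\tau\,dQ'(\tau)$, where $Q'$ is a probability carried by $B$. We keep the convention $0/0=0$.

\begin{mydef}
An {\em $(N,\delta)$-tower} is a union of disjoint sets $B_1,\dots,B_N\in\mathcal T$ of equal positive probability, called its floors, together with bounded measurable functions $g_1,\dots,g_N\ge0$ on $\Omega_1$, such that:
\begin{itemize}
\item[(T1)] $\|f_\theta-f_\tau\|\le\delta$ for all $\theta,\tau$ in the tower;
\item[(T2)] $\int g_k\,d\mu_\theta\le2$ for $\theta\in B_k$;
\item[(T3)] if $\theta\in B_i$ and $h_k$ is a mixture over $B_k$ for $k=i,\dots,N$, then
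$$\int\frac{\sum_{k\ge i}g_kh_k}{\sum_{k\ge i}h_k}\,f_\theta\,d\nu\ge\frac14\log(N-i+1).$$
\end{itemize}
\end{mydef}

\begin{mylemma}
Let $N\ge2$ and $\delta>0$. Every measurable $B\subset\Theta_0$ contains countably many disjoint $(N,\delta)$-towers that cover it up to a $Q$-null set.
\end{mylemma}

\begin{proof}
A maximal disjoint family of towers in $B$ is countable, so it suffices to find one tower when $Q(B)>0$. Since $L^1(\nu)$ is separable, we may shrink $B$ so that (T1) holds on $B$. After deleting a null set, we may also assume that $B(\theta,\eta):=\{\tau\in B:\|f_\tau-f_\theta\|<\eta\}$ has positive probability for all $\theta\in B$ and $\eta>0$.

Take a ladder in $B^N$ and put $g_k:=I_{A_k}/\mu_{\theta_k}(A_k)$. For $h_k=f_{\theta_k}$ and $\theta=\theta_i$, the integral in (T3) equals
$$\sum_{k\ge i}\int g_k\frac{f_{\theta_i}}{\sum_{j\ge i}f_{\theta_j}}\,d\mu_{\theta_k}\ge\sum_{k=i}^N\frac1{4(k-i+1)}>\frac14\log(N-i+1).$$
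That integral is a lower semicontinuous function of the densities $(h_i,\dots,h_N,f_\theta)$ for the $L^1(\nu)$ norm, by Fatou's lemma along $\nu$-a.e. convergent subsequences. A mixture over $B(\theta_k,\eta)$ lies within $\eta$ of $f_{\theta_k}$. Hence, for small $\eta$, (T2) and (T3) hold for any sets $B_k\subset B(\theta_k,\eta)$.

Finally, $Q$ has no atom in $\Theta_0$. On an atom, $f_\theta$ would be almost surely constant in $L^1(\nu)$ by separability, which would give a part of positive probability. We can thus choose disjoint $B_k\subset B(\theta_k,\eta)$ one after another, each of probability $N^{-1}\min_jQ(B(\theta_j,\eta))$.
\end{proof}

\noindent{\em Construction of a response.} Assume that $Q(\Theta_0)>0$. The response will reveal the tower containing $\theta$ and then rule out its floors one at a time, before the covariates can tell them apart. As in Morvai and Weiss (2011), it is the sum of a bounded signal and a rare large term.

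Choose even integers $N_j$ with $\log(N_j/2)\ge4^j$, $j\ge1$, and put
$$b_0:=0,\qquad b_j:=N_1+\dots+N_j,\qquad n_s:=2^{s^2+s},\qquad\delta_j:=\frac{2^{-j}}{N_jn_{b_j}}.$$
We define nested countable measurable partitions $\mathcal P_s$ of $\Theta$, starting from $\mathcal P_0:=\{\Theta_0,\Theta\setminus\Theta_0\}$. Given $\mathcal P_{b_{j-1}}$, use Lemma 4 to fill each of its cells in $\Theta_0$ with $(N_j,\delta_j)$-towers. These are the towers of generation $j$. For $1\le i\le N_j$, the cells of $\mathcal P_{b_{j-1}+i}$ are the sets
$$B_1,\ \dots,\ B_{i-1},\quad B_i\cup\dots\cup B_{N_j}$$
of each such tower, together with the uncovered remainders of the cells of $\mathcal P_{b_{j-1}}$. Write $\mathcal P_s(\theta)$ for the cell containing $\theta$.

Put $G_j(\theta,t):=g_k(t)$ if $\theta$ is on floor $k$ of a tower of generation $j$, with the function $g_k$ of that tower, and $G_j(\theta,t):=0$ otherwise. This depends on $\theta$ only through $\mathcal P_{b_j}(\theta)$. Fix a one-to-one map $\chi$ from the countable set $\{(s,A):s\ge0,\ A\in\mathcal P_s\}$ into $]0,1[$. Let $Z$ be an integer variable, independent of $X_1$, with $P_\theta(Z\ge s)=2^{-s^2}$ for $s\ge0$, and put $\pi_s:=P_\theta(Z=s)$. Define
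$$X_2:=\chi\big(Z,\mathcal P_Z(\theta)\big)+\sum_{j\ge1}I_{\{Z=b_j\}}\big\lceil2^{-j}G_j(\theta,X_1)/\pi_{b_j}\big\rceil.$$
Then $X_2\ge0$ and, using (T2), for all $\theta$ and $j$,
\begin{equation}\label{resp}
E_\theta(X_2)\le1+\sum_{j\ge1}(2^{1-j}+\pi_{b_j})\le4,\qquad r_\theta\ge2^{-j}G_j(\theta,\cdot)\quad\mu_\theta\hbox{-a.e.}
\end{equation}

The pair $(X_1,X_2)$ is a fixed function of $(X_1,Z,\mathcal P_Z(\theta))$. Conversely, the fractional part of $X_2$ determines $(Z,\mathcal P_Z(\theta))$. Let $Z_n^*$ be the largest value of $Z$ in the first $n$ observations. Since the partitions are nested, Bayes' formula gives
\begin{equation}\label{bayes}
m_n^*(x',t)=\frac{\int_Ar_\tau(t)f_\tau(t)\ell_n(\tau)\,dQ(\tau)}{\int_Af_\tau(t)\ell_n(\tau)\,dQ(\tau)},
\end{equation}
where $A:=\mathcal P_{Z_n^*}(\theta)$ is the finest observed cell and $\ell_n(\tau):=\prod_{l\le n}f_\tau(x'_{l1})$.

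\medskip\noindent{\em Inconsistency on $\Theta_0$.} Let $\Lambda_j$ be the union of the floors of generation $j$ with index at most $N_j/2$. It is a union of cells of $\mathcal P_{b_j}$, and it takes half of the probability of each cell of $\mathcal P_{b_{j-1}}$ in $\Theta_0$. So under $Q(\cdot|\Theta_0)$ the sets $\Lambda_j$ are independent with probability $1/2$, and $Q$-almost every $\theta\in\Theta_0$ belongs to infinitely many of them.

Fix such a $\theta$ and work under $R_\theta^{\mathbb N}$. For each $j$ with $\theta\in\Lambda_j$, let $B_1,\dots,B_{N_j}$ be the floors of its tower of generation $j$, with $\theta\in B_i$. Put $s:=b_{j-1}+i\ge j$ and $n:=n_s$. Then
$$R_\theta^{\mathbb N}(Z_n^*\ne s)\le(1-2^{-s^2})^n+n2^{-(s+1)^2}\le e^{-2^s}+2^{-s-1}\le2^{1-j}.$$
Define
$$w_k:=\frac1{Q(B_k)}\int_{B_k}\frac{\ell_n(\tau)}{\ell_n(\theta)}\,dQ(\tau),\qquad k=1,\dots,N_j.$$
The $L^1$ distance between the $n$-fold products of $f_\tau$ and $f_\theta$ is at most $n\|f_\tau-f_\theta\|$. By (T1), the mean of $|w_k-1|$ is therefore at most $n\delta_j$, and
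$$R_\theta^{\mathbb N}\Big(\max_k|w_k-1|>\frac12\Big)\le2N_jn\delta_j\le2^{1-j}.$$
By the Borel--Cantelli lemma, almost surely all but finitely many of these $j$ satisfy $Z_n^*=s$ and $1/2\le w_k\le3/2$ for every $k$.

For such a $j$, the cell in (\ref{bayes}) is $A=B_i\cup\dots\cup B_{N_j}$. Let $h_k$ be the mixture over $B_k$ with mixing law proportional to $\ell_n\,dQ$. The floors have equal probability, so (\ref{resp}) and (\ref{bayes}) give
$$m_n^*(x',\cdot)\ge2^{-j}\frac{\sum_{k\ge i}w_kg_kh_k}{\sum_{k\ge i}w_kh_k}\ge\frac{2^{-j}}3\,\frac{\sum_{k\ge i}g_kh_k}{\sum_{k\ge i}h_k}\qquad\nu\hbox{-a.e.}$$
Since $i\le N_j/2$, (T3) and (\ref{resp}) imply
$$L_{n,1}\ge\int m_n^*(x',t)\,d\mu_\theta(t)-4\ge\frac{2^{-j}}{12}\log\frac{N_j}2-4\ge\frac{2^j}{12}-4.$$
This holds for infinitely many $j$, which completes the proof of the last theorem.

\begin{mytheo}
Let $\mathcal A_1$ be countably generated, and fix a prior $Q$ and a design $(\mu_\theta)$.

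(i) For every response with $E|x_2|<\infty$, $L_{n,1}\to0$ a.e. on $\{\theta\notin\Theta_0\}$.

(ii) If the design is dominated by a $\sigma$-finite measure, there is a response with $X_2\ge0$ and $\sup_\theta E_\theta(X_2)\le4$ for which $\limsup_nL_{n,1}=\infty$ a.e. on $\{\theta\in\Theta_0\}$.

Consequently, for a dominated design, $L_{n,1}\to0$ a.e. for every integrable response if and only if $Q$ is carried by countably many parts.
\end{mytheo}

\begin{myprem}
1) Domination cannot simply be omitted from (ii). Let $Q$ be uniform on $[0,1]$ and let $\mu_\theta$ be the point mass at $\theta$. Then $\Theta_0=\Theta$, but $L_{n,1}=0$ a.e. for every integrable response. We do not characterize the undominated designs.

2) The failures for $p=1$ are not due to a lack of information in the sample. Let $E|Y|<\infty$ and let $q_n$ be a conditional median of $Y$ given $\mathcal G_n$, in the sense of Tomkins (1975). By Lemma 1 and (A1), $\Pi(Y\le u|\mathcal G_n)\to I_{\{Y\le u\}}$ a.e. for all rational $u$, so $q_n\to Y$ a.e. Also, $|q_n|>u$ implies $\Pi(|Y|>u\,|\mathcal G_n)\ge1/2$, so (A2) gives $\Pi(\sup_n|q_n|>u)\le2\Pi(|Y|>u)$. Thus $\sup_n|q_n|$ is integrable and, as in Section 3, $\int|q_n-r_\theta|\,d\mu_\theta\to0$ a.e. for every design.
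\end{myprem}

\section{Examples.}

\begin{myexa}
In Example 1 of Nogales (2022b), $X_1$ is exponential with rate $\theta$, $X_2$ given $X_1=x_1$ is exponential with rate $\theta x_1$, and the prior is exponential. Here $r_\theta(x_1)=1/(\theta x_1)$ and $E_\theta(X_2)=\int_0^\infty t^{-1}e^{-\theta t}dt=\infty$, so the moment hypothesis of that paper is not met. However, the law of $\theta$ given $\mathcal G_n$ is a gamma law of shape $2n+2$, under which $1/\theta$ is integrable. Hence $\Pi(S_n)=1$, and Theorem 1 (i) proves the pointwise consistency asserted there.
\end{myexa}

\begin{myexa}
Let $(X_1,X_2)$ be normal with both means $\theta$, both variances $\sigma^2$ and correlation $\rho$, as in Example 3 of Nogales (2022b), but let the prior on $\mathbb R$ be arbitrary. For $h(x_1):=x_1$, the error $h-Y=(1-\rho)(x_1-\theta)$ is normal under $\Pi$. By Theorem 1 (iii), $L_{n,p}\to0$ a.e. and in mean for every $p>0$, even if the prior has no moments.
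\end{myexa}

\begin{myexa}
For the designs $N(\theta,\sigma^2)$, exponential with rate $\theta$, Poisson with mean $\theta$, and uniform on $]0,\theta[$, every part is a single point. By Theorem 3, a first moment guarantees $L_{n,1}\to0$ a.e. exactly when the prior is discrete. For any continuous prior there is a response with $\sup_\theta E_\theta|X_2|\le4$ such that $E(L_{n,1})\to0$ and $\limsup_nL_{n,1}=\infty$ a.e.
\end{myexa}

\begin{myexa}
There is only one part if the design does not depend on $\theta$, or if each $\mu_\theta$ has a positive continuous density on $[0,1]^d$. There are finitely many parts if $\Omega_1$ is finite. In these cases $E|x_2|<\infty$ implies $L_{n,1}\to0$ a.e. for any prior. This covers non-identifiable parametrizations of the response, such as mixtures of regressions and neural networks.
\end{myexa}

\section{Appendix.}

These are the standard facts used above. In the first two, for which see Doob (1953, Chapter VII), $(\mathcal B_n)$ is an increasing sequence of $\sigma$-fields in an arbitrary probability space, generating $\mathcal B_\infty$, and $D$ is integrable.

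\medskip\noindent(A1) (L\'evy's theorem) $E(D|\mathcal B_n)\to E(D|\mathcal B_\infty)$ almost surely. The convergence also holds in $L^p$ if $1\le p<\infty$ and $D\in L^p$.

\medskip\noindent(A2) (Doob's inequalities) Let $D^*:=\sup_n|E(D|\mathcal B_n)|$. Then $uP(D^*\ge u)\le E|D|$ for $u>0$. For every $p>0$, $E\psi_p(|D|)<\infty$ implies $E[(D^*)^p]<\infty$. The case $p<1$ follows by integrating the first inequality.

\medskip\noindent(A3) (Dirichlet laws; Ferguson (1973)) Let $C$ be countable, $\alpha_c>0$ and $a=\sum_c\alpha_c<\infty$. Let $\gamma_c$ be independent gamma variables of shape $\alpha_c$ and scale 1. Then $\gamma:=\sum_c\gamma_c$ is almost surely positive and finite, and $(\gamma_c/\gamma)_c$ has the Dirichlet law with parameters $(\alpha_c)$, whose mean is $(\alpha_c/a)_c$. After an independent sample from this random vector, the posterior is again Dirichlet, with the observed counts added to the parameters.

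\medskip\noindent(A4) (Measurable densities; Dellacherie and Meyer (1982, V.58)) Let $\mathcal A_1$ be countably generated and let the kernel $(\mu_\theta)$ be dominated by a $\sigma$-finite measure, which we may replace by an equivalent probability $\nu$. Then there are finite densities $f_\theta=d\mu_\theta/d\nu\ge0$ that are jointly measurable in $(\theta,t)$. The space $L^1(\nu)$ is separable, and $\theta\mapsto\|f_\theta-f\|$ is measurable for each $f\in L^1(\nu)$ by Fubini's theorem.

\section{References.}

\begin{itemize}
\item Berti, P., Pratelli, L., Rigo, P. (2013), Exchangeable sequences driven by an absolutely continuous random measure, Annals of Probability 41(3B), 2090-2102.
\item Blackwell, D., Dubins, L.E. (1963), A converse to the dominated convergence theorem, Illinois Journal of Mathematics 7(3), 508-514.
\item Dellacherie, C., Meyer, P.A. (1982), Probabilities and Potential B, North-Holland, Amsterdam.
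\item Doob, J.L. (1949), Application of the theory of martingales, in Le Calcul des Probabilit\'es et ses Applications, CNRS, Paris, 23-27.
\item Doob, J.L. (1953), Stochastic Processes, Wiley, New York.
\item Ferguson, T.S. (1973), A Bayesian analysis of some nonparametric problems, Annals of Statistics 1(2), 209-230.
\item Gy\"orfi, L., Kohler, M., Krzy\.zak, A., Walk, H. (2002), A Distribution-Free Theory of Nonparametric Regression, Springer, New York.
\item Hodges, W. (1993), Model Theory, Cambridge University Press, Cambridge.
\item Miller, J.W. (2018), A detailed treatment of Doob's theorem, arXiv:1801.03122.
\item Morvai, G., Weiss, B. (2011), Nonparametric sequential prediction for stationary processes, Annals of Probability 39(3), 1137-1160.
\item Nogales, A.G. (2022a), Optimal Bayesian Estimation of a Regression Curve, a Conditional Density, and a Conditional Distribution, Mathematics 10(8), 1213.
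\item Nogales, A.G. (2022b), Consistency of the Bayes Estimator of a Regression Curve, arXiv:2207.09573.
\item Nogales, A.G. (2022c), The Bayes Estimator of a Conditional Density: Consistency, arXiv:2206.12379.
\item Tomkins, R.J. (1975), On conditional medians, Annals of Probability 3(2), 375-379.
\end{itemize}

\end{document}
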